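\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}[1]{\mathcal{D}_{#1}}
\newcommand{\db}{d_{\mathcal{B}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\wmin}{w_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A One-Inequality Proof of the Adaptive-Landmark\\ Distortion Certificate for Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PALACE embedding of Majhi, Mitra, Virk and Bagchi turns a persistence
diagram into a vector by summing cap functions centered at landmarks. Their
main theorem bounds from below the distance between the vectors of two
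separated, non-interfering diagrams. This note proves that theorem at full
strength in one paragraph, with one triangle inequality and no case
distinction. The argument runs from the vectors back to the diagrams: if the
vectors are close, every point has a neighbor in the other diagram, and
non-interference forces that neighbor to be its partner. The same inequality
gives \emph{(i)}~a bound that needs no non-interference;
\emph{(ii)}~an improvement of the original certificate by the optimal factor
$\sqrt2$; and \emph{(iii)}~non-degeneracy of the landmark kernel at every
bandwidth.
\end{abstract}

\section{Introduction}\label{sec:intro}

A persistence diagram records the topological features of a data set as a
finite multiset of birth--death pairs. Most learning methods need it
converted to a vector, and a \emph{lower} distortion bound guarantees that
the conversion keeps distant diagrams apart. \citet{MV} obtained explicit
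bounds of this kind with whole diagrams as landmarks. The PLACE embedding
\citep{PLACE} uses single points on a grid as landmarks and sums over the
diagram. This is much cheaper, but different diagrams can now have equal
sums.

PALACE \citep{PALACE} lets the positions, radii and weights of the landmarks
vary. The result its authors designate as their main one, Theorem~2.1 of the
May 2026 version, gives a lower bound under two hypotheses:
\emph{admissibility} of the landmark cover and \emph{non-interference} of the
two diagrams. Their proof selects the worst pair of an optimal matching and a
cap that is tall at one end of that pair. It then shows in two stages that
the cap vanishes on the other diagram: by a direct estimate for the partner,
and by a separate contradiction for all remaining points.

This note reverses the direction of the argument. If two vectors are close, a
cap that is tall on one diagram must be positive somewhere on the other, and
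this yields a nearby point. No worst pair is selected, and the partner needs
no estimate of its own.

\subsection{Contribution and Organization}

The contribution has two parts.
\emph{(i)}~Section~\ref{sec:cover} states the certificate with its original
hypotheses and constant, and proves it from the definitions
(Theorem~\ref{thm:main}). That section is self-contained.
\emph{(ii)}~Section~\ref{sec:further} draws further conclusions from the one
inequality in that proof: an unconditional bound
(Proposition~\ref{prop:count}), a better constant, and a kernel estimate. It
also gives examples showing their limits. None of this is needed for~(i).
Section~\ref{sec:discussion} discusses scope.

\subsection{Related Work}

\paragraph{Landmark certificates.}
The closest work is the original proof in \citet{PALACE}. The use of the
tallest cap at a point is theirs. Inequality~\eqref{eq:key} below is a strict
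form of the estimate they apply to the non-partner points; the simplification
is that this form suffices for the whole theorem. The caps go back to
\citet{MV}, whose Lemma~3.9 gains a factor $\sqrt2$ for one-point diagrams by
using both points, as Corollary~\ref{cor:sqrt2} does here.

\citet{Inference} apply the certificate in its non-interference form.
\citet{COMPLEX} and \citet{TEMPLE} use a variant whose hypothesis,
\emph{coherence}, postulates a coordinate that moves by the required amount.
The norm bound is then immediate, whereas the theorem treated here has to
produce that coordinate. \citet{COMPLEX} also give a matching-free sufficient
condition for coherence. I have not compared it with the condition
$N_\tau\ge1$ of Section~\ref{sec:further}, and I claim no priority for that
condition.

\paragraph{Proximity, matchings and sums.}
Proving proximity first, and then using separation to obtain a matching, is
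the pattern of the Easy Bijection Lemma of \citet{CEH}. \citet{PMK}
distinguish diagrams by a tent function that isolates one point. The failure
of injectivity for sums of piecewise-linear features is known
\citep{Amir,PLACE,TEMPLE}, and Remark~\ref{rem:three} is an instance of it.

\section{Non-Uniform Covers and the Certificate}\label{sec:cover}

This section recalls the setting of \citet{PALACE} and then proves their
theorem.

\subsection{Coordinate Functions and the Embedding}

The space $\D1$ consists of the pairs $(s,t)$ with $t>s\ge0$ and one further
point $\Delta$, which stands for the diagonal. Its bottleneck metric is given
by $\db((s,t),\Delta)=(t-s)/2$ and, for off-diagonal $x,y$,
\[
  \db(x,y)=\min\bigl\{\norm{x-y}_\infty,\
  \max\{\db(x,\Delta),\db(y,\Delta)\}\bigr\}.
\]
A diagram in $\D n$ is a multiset $A=[a_1,\dots,a_n]$ of points of $\D1$, and
\begin{equation}\label{eq:db}
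  \db(A,B)=\min_{\sigma\in S_n}\ \max_i\ \db(a_i,b_{\sigma(i)}).
\end{equation}

\begin{definition}[Summation embedding]
A \emph{configuration} $\nu=\{(p_k,r_k,w_k)\}_{k=1}^K$ consists of landmarks
$p_k\in\D1$, radii $r_k>0$, and weights $w_k>0$ with $\sum_kw_k^2=1$. Its
\emph{caps} $\varphi_k$ and its embedding $\Phi:\D n\to\mathbb R^K$ are
\[
  \varphi_k(x)=\max\{r_k-\db(p_k,x),\,0\},
  \qquad
  \Phi_k(A)=w_k\sum_{a\in A}\varphi_k(a).
\]
\end{definition}

\subsection{The Distortion Certificate}

Fix a nonempty data support $\mathcal R\subset\D1$ and a scale $\tau>0$.

\begin{definition}[Admissibility]
Put $\lambda_0=\inf_{x\in\mathcal R}\max_k\varphi_k(x)$. The configuration is
\emph{$\tau$-admissible} if
\[
  \lambda_0\ge\tau/4
  \qquad\text{and}\qquad
  2r_k-\lambda_0\le\tau\quad\text{for all }k.
\]
\end{definition}

\begin{definition}[Non-interference]
Diagrams $A,B\in\D n$ are \emph{non-interfering} if they can be indexed so
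that the matching $a_i\leftrightarrow b_i$ is optimal in~\eqref{eq:db} and
\[
  \db(a_i,b_j)>3\,\db(A,B)\qquad\text{whenever }i\ne j.
\]
For $n=1$ this always holds.
\end{definition}

\begin{theorem}[Distortion certificate; {\citealp[Thm.~2.1]{PALACE}}]
\label{thm:main}
Suppose that $\nu$ is $\tau$-admissible, that $A,B\in\D n$ are
non-interfering and have their points in $\mathcal R$, and that
$\db(A,B)\ge\tau$. Then
\[
  \norm{\Phi(A)-\Phi(B)}_2\ \ge\ \lambda:=\frac\tau4\,\wmin,
  \qquad\text{where}\quad \wmin:=\min\{w_k:r_k\ge\tau/4\}.
\]
For equal weights, $\lambda=\tau/(4\sqrt K)$.
\end{theorem}

\begin{proof}
Suppose $\norm{\Phi(A)-\Phi(B)}_2<\lambda$. Take any $a_i$, and let
$\varphi_k$ be a tallest cap at $a_i$. Since
$r_k\ge\varphi_k(a_i)\ge\lambda_0\ge\tau/4$, we have $\Phi_k(A)\ge\lambda$,
and therefore $\Phi_k(B)>0$. So $\varphi_k(b_j)>0$ for some $j$, and
\begin{equation}\label{eq:key}
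  \db(a_i,b_j)\ \le\ \db(a_i,p_k)+\db(p_k,b_j)
  \ <\ (r_k-\lambda_0)+r_k\ \le\ \tau .
\end{equation}
As $\tau\le\db(A,B)$, non-interference forces $j=i$. Thus $\db(a_i,b_i)<\tau$
for every $i$, which contradicts $\db(A,B)\ge\tau$.
\end{proof}

\begin{remark}[Diagonal points]
Above, $\Delta$ is treated like any other point. One may prefer to omit
copies of $\Delta$ from the sums and not require them to lie in $\mathcal R$.
In that case, run the proof at each off-diagonal point of $A$ and, by
symmetry, of $B$. Every matched pair other than $(\Delta,\Delta)$ is again
closer than $\tau$, so the theorem also holds under this convention.
\end{remark}

\section{Further Guarantees and Sharpness}\label{sec:further}

Non-interference entered the proof only after~\eqref{eq:key}, so that
inequality says something about every pair of diagrams. Throughout this
section $\nu$ is $\tau$-admissible and $A,B\in\D n$ have all $n$ of their
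points in $\mathcal R$.

\subsection{An Unconditional Bound}

Call a point of either diagram \emph{isolated} if it is at distance at least
$\tau$ from every point of the other. Let $N_\tau$ be the number of isolated
points, counted with multiplicity. Thus $N_\tau\ge1$ exactly when the two
underlying subsets of $\D1$ are at Hausdorff distance at least $\tau$.

\begin{proposition}[Counting isolated points]\label{prop:count}
For every such pair $A,B$,
\[
  \norm{\Phi(A)-\Phi(B)}_2\ \ge\ \sqrt{N_\tau}\,\lambda_0\wmin
  \ \ge\ \sqrt{N_\tau}\,\lambda .
\]
If $N_\tau\ge1$, then $|\Phi_k(A)-\Phi_k(B)|\ge\lambda$ for some $k$.
\end{proposition}

\begin{proof}
Assign to each isolated point $x$ a tallest cap at $x$. That cap has radius
at least $\tau/4$ and height at least $\lambda_0$ at $x$. By the computation
in~\eqref{eq:key}, it is positive only at distance less than $\tau$ from $x$,
so it vanishes on the other diagram. Hence the $m_k$ points assigned to
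$\varphi_k$ all belong to one diagram, and
\[
  |\Phi_k(A)-\Phi_k(B)|\ \ge\ m_k\lambda_0\wmin .
\]
Both claims follow, since $\sum_km_k^2\ge\sum_km_k=N_\tau$.
\end{proof}

\begin{corollary}[Weaker hypotheses, better constant]\label{cor:sqrt2}
Let $\db(A,B)\ge\tau$.
\begin{enumerate}
\item[(i)] If some indexing has $\db(a_i,b_j)\ge\tau$ for all $i\ne j$, then
$\norm{\Phi(A)-\Phi(B)}_2\ge\sqrt2\,\lambda$. This applies in particular to
non-interfering pairs.
\item[(ii)] If $n\le2$, then $\norm{\Phi(A)-\Phi(B)}_2\ge\lambda$ with no
further hypothesis.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By~\eqref{eq:db}, some $i$ has $\db(a_i,b_i)\ge\tau$. Both $a_i$ and
$b_i$ are then isolated, so $N_\tau\ge2$.

(ii) The case $n=1$ falls under~(i). For $n=2$, each of the two matchings
contains a pair at distance at least $\tau$. These two pairs share an
endpoint, which is therefore isolated.
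\end{proof}

The landmark kernel of \citet{PALACE} with bandwidth $h>0$ is
$\sum_k\exp(-u_k^2/2h^2)$, where $u_k=\Phi_k(A)-\Phi_k(B)$. The distance
$D_\nu$ that it induces satisfies
$D_\nu(A,B)^2=2\sum_k(1-e^{-u_k^2/2h^2})$.

\begin{corollary}[Kernel non-degeneracy]\label{cor:kernel}
If $N_\tau\ge1$, then $D_\nu(A,B)^2\ge2(1-e^{-\lambda^2/2h^2})$ for every
$h>0$.
\end{corollary}

\begin{proof}
All terms of the sum are nonnegative, and one has $|u_k|\ge\lambda$.
\end{proof}

Since $1-e^{-y}\ge y/2$ on $[0,1]$, this gives $D_\nu\ge\lambda/(h\sqrt2)$
as soon as $h\ge\lambda/\sqrt2$. Corollary~3.1 of \citet{PALACE} has the same
conclusion under the stronger requirement $h\ge\sqrt2\,N_{\max}\tau$, where
$N_{\max}$ bounds the number of points in a diagram.

\subsection{Sharpness}

On the segment $\{0\}\times[T,2T]\subset\D1$, the metric $\db$ is the
difference of the second coordinates. Every finite subset of $\mathbb R$
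therefore embeds isometrically in $\D1$, and examples can be written on the
real line. Both examples below have $\tau=4$, equal weights, radii $2$ and
$\lambda_0=1$, so their configurations are admissible.

\begin{remark}[The constant is optimal]
For $1\le i\le n$, let $a_i=20i$ and $b_i=20i+4$, and place landmarks at
$a_i-1$ and $b_i+1$. Let $\mathcal R$ be the set of all $a_i$ and $b_i$.
Then $\db(A,B)=4$ and the unmatched distances are at least $16$, so the pair
is non-interfering. Each cap equals $1$ at one point of $\mathcal R$ and $0$
at the others. Hence $N_\tau=2n$ and
$\norm{\Phi(A)-\Phi(B)}_2=\sqrt{2n}\,\lambda$, which is equality in
Proposition~\ref{prop:count}. Taking $n=1$ shows that the factor $\sqrt2$ in
Corollary~\ref{cor:sqrt2}(i) cannot be increased.
\end{remark}

\begin{remark}[Three points need an extra hypothesis]\label{rem:three}
For $t\ge4$, place landmarks at $0$ and $t$, and let
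$\mathcal R=\{0,1,t,t+1\}$. Take
\[
  A=[1,\,1,\,t],\qquad B=[0,\,t+1,\,t+1].
\]
Each cap sums to $2$ on each diagram, so $\Phi(A)=\Phi(B)$. Yet every
matching sends a copy of $1$ to $t+1$, so $\db(A,B)\ge t$. Appending equally
many copies of $0$ to both diagrams preserves both conclusions. Thus
Corollary~\ref{cor:sqrt2}(ii) fails for every $n\ge3$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the two hypotheses. Admissibility alone
makes the embedding detect Hausdorff separation. Non-interference serves only
to pass from Hausdorff proximity to a matching. Apart from the examples,
nothing about $\D1$ beyond its being a metric space was used, so the bounds
hold for multisets in any metric space.

\paragraph{Limitations.}
The original proof is already elementary, and the one given here keeps its
choice of cap. What it removes is the worst pair, the case distinction and
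one of the two distance estimates. The statistical results of \citet{PALACE}
are not addressed.

\paragraph{Future work.}
\citet{PALACE} report that non-interference almost never holds on their
chemical benchmarks, although the conclusion of the theorem almost always
does. Proposition~\ref{prop:count} may account for part of this. I have not
tested it; doing so would require measuring $N_\tau$ on those data and
checking that the configurations used are admissible.

\end{document}
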